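# How Many Stationary Points Can Be Located Jointly? Minimax Rates and Thresholds for Template–Diffeomorphism Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In template–diffeomorphism regression, a function with $M$ stationary points is written as a template composed with a smooth warp. One smooth function then determines all $M$ locations, so observations near one extremum carry information about the others. We ask how far this pooling goes when $M$ grows with the sample size $n$. For a known Hermite template, a warp of Hölder smoothness $s>1$ and a uniform random design, we find the minimax rate of the largest location error, up to constants, for all $M$ up to order $(n/\log n)^s$. Thus far more stationary points can be located and correctly labelled than there are observations. For equal peak and trough heights and $s\ne2$, consistent estimation ends at $M\asymp n^{\max(s,2)}$. It ends abruptly if $s>2$, and gradually if $s<2$. Together, the results give the minimax exponent for every $s\ge3/2$ and every growth rate $M=n^\mu$ with $\mu\ne s$.

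## 1 Introduction

The peaks and troughs of a signal are often interpreted by their order as well as their position. An analyst who reports the time of the tenth peak must both place a peak accurately and count the nine before it. Counting is easy when a few oscillations are densely sampled. As the oscillations multiply it becomes harder, although each peak also becomes sharper.

We study this trade-off in the regression model
$$
Y_i=f(X_i)+\sigma Z_i,\qquad i=1,\dots,n, \tag{1}
$$
where the $X_i$ are uniform on $[0,1]$, the $Z_i$ are standard normal, and all are independent. Müller (1985) studied kernel estimators of an extremum of a fixed smooth $f$. Wheeler et al. (2017) and Li et al. (2024) gave Bayesian procedures for a fixed function with several extrema. Schwartzman et al. (2011) allowed many peaks, with the aim of controlling detection errors.

Price, Pati and Ning (2025) proposed writing $f=g\circ\gamma$, where the template $g$ has stationary points $b_1<\dots<b_M$ and the warp $\gamma$ is a diffeomorphism of $[0,1]$. The stationary points of $f$ are $\gamma^{-1}(b_k)$, which come correctly ordered. For a known template they derive error bounds and a joint normal approximation. The dependence of these bounds on $M$ is not quantified.

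For large $M$, the function $g\circ\gamma$ resembles a chirp. Candès (2002), Candès et al. (2008) and Helgason (2008) studied the recovery and detection of chirp waveforms from equispaced samples. Arias-Castro et al. (2008) analysed a lattice model of chirp detection. Recovering a waveform does not label its peaks, since one missed oscillation barely changes the waveform but shifts every later label. Such cycle slips are familiar from frequency modulation (Rice, 1963). It is also classical that random sampling can avoid aliasing (Shapiro and Silverman, 1960). We know of no minimax theory for the labelled locations of a growing number of extrema.

In this article, we determine how the best possible joint accuracy depends on $n$, $M$ and the smoothness $s$ of the warp. Accuracy first improves with $M$, and keeps improving long after $M$ exceeds $n$. It then deteriorates, in a manner that changes at $s=2$. Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Supplementary Materials.

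## 2 Regression with Many Stationary Points

### 2.1 Model Setup

Put $m=M+1\ge2$ and $b_k=k/m$ for $0\le k\le m$. We call the $b_k$ *nodes* and the intervals $[b_k,b_{k+1}]$ *laps*. We use the Hermite template of Price et al. (2025),
$$
g(u)=\lambda_k+(\lambda_{k+1}-\lambda_k)(3t^2-2t^3),\qquad t=mu-k\in[0,1].
$$

**Assumption 1 (Known Template).** The heights $\lambda_k$ are known, their increments alternate in sign, $|\lambda_{k+1}-\lambda_k|\ge1$, and $|\lambda_k|\le A$.

**Assumption 2 (Equal Heights).** The heights are $\lambda_k=(-1)^k$. Thus $g(u)=G(mu)$, where $G$ is even, has period 2, and equals $1-6t^2+4t^3$ on $[0,1]$.

Assumption 2 is a special case of Assumption 1 in which the height of a peak gives no clue to its label.

**Definition 1.** Let $s>1$, $L>0$ and $r=\lceil s\rceil-1$. Put
$$
[\gamma]_s=\sup_{x\ne y}\frac{|\gamma^{(r)}(x)-\gamma^{(r)}(y)|}{|x-y|^{s-r}}.
$$
The class $\Gamma^s$ consists of all $\gamma$ on $[0,1]$ with $\gamma(0)=0$, $\gamma(1)=1$, $1/2\le\gamma'\le2$ and $[\gamma]_s\le L$.

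The data follow (1) with $f=f_\gamma=g\circ\gamma$ and $\gamma\in\Gamma^s$. The letters $c,C$ denote positive constants that depend only on $s,L,A,\sigma$ and may change between lines. Throughout, $n$ exceeds such a constant.

### 2.2 Joint Estimation of the Stationary Points

The target is $\Phi(\gamma)=(\gamma^{-1}(b_1),\dots,\gamma^{-1}(b_M))$, and the minimax risk is
$$
\mathcal R=\mathcal R(n,M)=\inf_{\hat x}\sup_{\gamma\in\Gamma^s}\mathbb E_\gamma\|\hat x-\Phi(\gamma)\|_\infty .
$$
Since $\gamma'\ge1/2$,
$$
\|\Phi(\gamma_1)-\Phi(\gamma_2)\|_\infty\le2\|\gamma_1-\gamma_2\|_\infty. \tag{2}
$$

There are two benchmarks. Consecutive stationary points are between $1/(2m)$ and $2/m$ apart, so an error of $o(1/M)$ places every estimate next to the correct stationary point. At the other extreme, reporting the midpoint of the possible values of each coordinate uses no data and has error at most
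$$
\mathcal R_0=\tfrac12\sup_{\gamma_1,\gamma_2\in\Gamma^s}\|\gamma_1^{-1}-\gamma_2^{-1}\|_\infty>0 .
$$

## 3 Non-Asymptotic Analysis

### 3.1 Finite Sample Rates with Correct Labels

Define
$$
\delta=\max\left\{\left(\frac{\log m}{nm^4}\right)^{\frac{s}{2s+3}},\ \left(\frac{\log m}{nm^2}\right)^{\frac{s}{2s+1}}\right\}.
$$

**Theorem 1.** *Suppose Assumption 1 holds. Then $\mathcal R\ge c\delta$ for every $M\ge1$, and $\mathcal R\le C\delta$ whenever $m\le c(n/\log n)^s$. Consequently,*
$$
M\mathcal R\to0\quad\text{if and only if}\quad M=o\big((n/\log n)^s\big).
$$

The first term of $\delta$ dominates when $m^{2s-1}\log m\le n$. In that range each stationary point is located from data close to it. For larger $m$, the best window spans many laps, and their steep flanks determine the warp. The theorem includes cases in which almost every lap contains no observation.

### 3.2 Thresholds for Consistent Estimation

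**Theorem 2.**

*(i) Under Assumption 1, if $m\le cn^s$, then $\mathcal R\le C\delta+C(\log n/n)^{s-1}$.*

*(ii) Suppose Assumption 2 holds and $s\ne2$. For every $\eta>0$ there is $C_\eta$ such that*
$$
m\ge C_\eta n^{\max(s,2)}\quad\Longrightarrow\quad\mathcal R\ge\mathcal R_0-\eta .
$$
*For $s=2$, the same holds with any fixed exponent $s'>2$ in place of $\max(s,2)$.*

For $s>2$, this is an all-or-nothing transition. At $m=cn^s$ the risk is at most $C(\log n/n)^{s-1}$. After $m$ is multiplied by a constant, no estimator does appreciably better than one that ignores the data. For $s<2$, there is a further regime between $n^s$ and $n^2$.

**Theorem 3.** *Suppose Assumption 2 holds and $1<s<2$. Put*
$$
\delta^*=\min(1,m/n^2)^{\frac{s-1/2}{2-s}}.
$$

*(i) If $m\ge Cn^s$, then $\mathcal R\ge c\delta^*$.*

*(ii) $\mathcal R\to0$ if and only if $M=o(n^2)$.*

*(iii) If $s\ge3/2$ and $m\ge n^s$, then $\mathcal R\le(\log n)^C\delta^*$.*

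In this regime individual oscillations cannot be followed, but unusually close pairs of design points still reveal the local frequency. They do so on cells of length $\ell\approx(m/n^2)^{1/(2-s)}$. The increment of $\gamma$ across each cell is uncertain by about $\ell^s$. These errors accumulate like a random walk, which explains the rate $\ell^{s-1/2}$.

**Corollary 1.** *Suppose Assumption 2 holds, $s\ge3/2$, and $M=\lceil n^\mu\rceil$ with $\mu\ge0$ and $\mu\ne s$. Then $\mathcal R=n^{-\beta(\mu)+o(1)}$, where*
$$
\beta(\mu)=\begin{cases}
s(1+4\mu)/(2s+3), & 0\le\mu\le1/(2s-1),\\
s(1+2\mu)/(2s+1), & 1/(2s-1)\le\mu<s,\\
(s-\tfrac12)(2-\mu)/(2-s), & s<\mu\le2,\\
0, & \mu>\max(s,2).
\end{cases}
$$

*Proof.* The first two cases follow from Theorem 1, the third from Theorem 3, and the fourth from Theorem 2(ii). ∎

At $\mu=s$, the exponent drops from $s$ to $0$ if $s\ge2$, and from $s$ to $s-1/2$ if $s<2$.

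### 3.3 Auxiliary Results

The upper bounds in Theorems 1 and 2 rest on two lemmas, both under Assumption 1. For an interval $I\subset[0,1]$ of length $h$, let $w_I(\gamma_1,\gamma_2)$ be the maximum of $|g'|$ within distance $h$ of $\gamma_1(I)\cup\gamma_2(I)$. The first lemma localizes the minimum distance estimator of Yatracos (1985).

**Lemma 1.** *Cover $[0,1]$ by $\lceil1/h\rceil$ closed subintervals of length $h$. Let $0<\varepsilon\le h$, put $H=\log(n/\varepsilon)+h\varepsilon^{-1/s}$, and assume $H\le nh$. There is an estimator $\hat\gamma\in\Gamma^s$ such that, with probability at least $1-n^{-2s}$, every interval $I$ of the cover satisfies*
$$
\frac1h\int_I|f_{\hat\gamma}-f_\gamma|\le C\left(\varepsilon\,w_I(\hat\gamma,\gamma)+\sqrt{\frac H{nh}}\right).
$$

The second lemma shows that two warps cannot move apart without separating their regression functions. Write $\operatorname{osc}_I$ for maximum minus minimum on $I$.

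**Lemma 2.** *Let $\gamma_1,\gamma_2\in\Gamma^s$ and $\Delta=\gamma_2-\gamma_1$, and let $I$ be a closed interval of length $h$.*

*(a) If $\operatorname{osc}_I\Delta\ge\max(h^s,20/m)$, then $\int_I|f_{\gamma_1}-f_{\gamma_2}|\ge ch$.*

*(b) If $|\Delta|$ takes a value $D$ on $I$ with $h^s\le D\le\min(h,1/(4m))$, then $\int_I|f_{\gamma_1}-f_{\gamma_2}|\ge chD\,w_I(\gamma_1,\gamma_2)$.*

The impossibility results come from a small smooth perturbation that hides any phase. Let $p_u$ be the $N(G(u),\sigma^2)$ density and $\bar p=\frac12\int_0^2p_u\,du$.

**Proposition 1.** *Let $s\ne2$ and $0<\eta<1$. There is $C_\eta$ with the following property. For every integer $n\ge1$ and real $\omega\ge C_\eta n^{\max(s,2)}$, there is a random smooth function $W$ on $\mathbb R$, supported in $[0,1]$ and independent of the $(X_i,Z_i)$, such that $[W]_s\le\eta$ and, for every measurable $\varphi$, the law of*
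$$
\big(X_i,\ G(\varphi(X_i)+\omega W(X_i))+\sigma Z_i\big)_{i\le n}
$$
*is within total variation distance $\eta$ of $(\mathrm{Unif}[0,1]\otimes\bar p)^{\otimes n}$.*

The support condition gives $\|W^{(j)}\|_\infty\le\eta$ for $0\le j\le r$.

We build $W$ as a sum over scales, so that its slope is hard to predict. This idea comes from Benjamini et al. (1998) and Häggström and Mossel (1998), and Arias-Castro et al. (2008) used it in second moment bounds for lattice paths. Here the number of path intersections is replaced by a random oscillatory integral, a type of object studied by Catellier and Gubinelli (2016). Plancherel's identity reduces its exponential moment to a series $\sum_\nu\nu^{1-\alpha}$, with $\alpha$ between $s$ and 2. The convergence or divergence of this series is what makes $s=2$ critical.

## 4 Conclusion

A smooth warp ties the stationary points together strongly enough that nearly $(n/\log n)^s$ of them can be located and labelled from $n$ observations. With equal heights and $s\ne2$, the data cease to help at $M\asymp n^{\max(s,2)}$.

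The random design matters. On the grid $X_i=i/n$, under Assumption 2, the warps $x$ and $x+2n^2x(1-x)/m$ generate the same data. As in the theory of Price et al. (2025), the template is known, and we make no claim of computational efficiency.

Three finer questions are not settled here: the exact rate for $M$ between $(n/\log n)^s$ and a constant times $n^s$, the threshold at $s=2$ beyond its exponent, and the sharpness of Theorem 3(i) for $s<3/2$.

## Supplementary Materials

We first record three elementary facts. Let $\rho(u)$ be the distance from $u$ to the nearest node. Differentiating $g$ gives
$$
3m^2\rho(u)\le|g'(u)|\le12Am^2\rho(u)\le6Am,\qquad |g'(u)-g'(v)|\le12Am^2|u-v|. \tag{S.1}
$$
If $\Delta$ is a difference of two members of $\Gamma^s$ and $|I|=h$, then
$$
\sup_I|\Delta'|\le C\big(h^{-1}\operatorname{osc}_I\Delta+h^{s-1}\big). \tag{S.2}
$$
To see this, apply Markov's polynomial inequality to the Taylor polynomial of $\Delta$. The remainder is $O(h^s)$ and its derivative is $O(h^{s-1})$. Finally, for a $C^1$ function $u$ on an interval $P$,
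$$
\int_P|u|\ge\tfrac14|P|^2\inf_P|u'|. \tag{S.3}
$$

### S.1 Proof of Lemma 1

On $I$, a member of $\Gamma^s$ is a polynomial of degree $r$ with bounded coefficients, plus $h^s$ times a rescaled member of a fixed Hölder ball. Such a ball has $t$-entropy at most $Ct^{-1/s}$ in the uniform norm (Kolmogorov and Tikhomirov, 1961). Hence $\Gamma^s$ has an $\varepsilon$-net $\mathcal N_I\subset\Gamma^s$ for the uniform norm on $I$, with $\log|\mathcal N_I|\le CH$.

Consider the functions $\phi=\mathbf 1_I\operatorname{sign}(f_{\gamma_1}-f_{\gamma_2})$, for $I$ in the cover and $\gamma_1,\gamma_2\in\mathcal N_I$. There are at most $e^{CH}$ of them, and $\mathbb E|\phi(X_1)Y_1|^q\le hC^qq!$. Since $H\le nh$, Bernstein's inequality and a union bound give, with probability at least $1-n^{-2s}$,
$$
\max_\phi\Big|\frac1n\sum_i\phi(X_i)Y_i-\int\phi f_\gamma\Big|\le\tau:=C\sqrt{hH/n}.
$$
Let $\hat\gamma$ be the first member of a fixed countable dense subset of $\Gamma^s$ for which this maximum is at most $2\tau$, or the identity if there is none. On the above event, $|\int\phi(f_{\hat\gamma}-f_\gamma)|\le3\tau$ for every $\phi$.

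Choose net points $\gamma_1,\gamma_2$ within $\varepsilon$ of $\hat\gamma,\gamma$ on $I$. With the corresponding $\phi$ and $w_I=w_I(\hat\gamma,\gamma)$,
$$
\int_I|f_{\hat\gamma}-f_\gamma|\le\int\phi(f_{\gamma_1}-f_{\gamma_2})+2h\varepsilon w_I\le3\tau+4h\varepsilon w_I.\qquad∎
$$

### S.2 Proof of Lemma 2

Write $f_j=f_{\gamma_j}$ and $w_I=w_I(\gamma_1,\gamma_2)$. Note that $|\Delta'|\le3/2$.

**Part (a).** Put $S=\operatorname{osc}_I\Delta$. After exchanging the warps if necessary, there are $x<y$ in $I$ with $\Delta(x)-\Delta(y)=S$. Consider the points $t_k=\gamma_1^{-1}(b_k)$ in $[x+1/m,y-1/m]$, and put
$$
d_k=m\Delta(t_k)=m\gamma_2(t_k)-k.
$$
The first and last of these points are within $3/m$ of $x$ and $y$. Therefore $d_k$ falls by at least $mS-9$ in total. Each step falls by at most 1, because $\gamma_2$ increases, and by at most $CS/h$, by (S.2).

As $mS\ge20$, the sequence crosses at least $cmS$ of the intervals $[2j+\frac14,2j+\frac74]$, $j\in\mathbb Z$. The two step bounds force it to visit each of them at least $ch/S$ times. Hence at least $cmh$ indices satisfy $\operatorname{dist}(m\gamma_2(t_k),k+2\mathbb Z)\ge1/4$.

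Take such an index, and suppose $f_1$ has a maximum at $t_k$; a minimum is treated in the same way. Then $f_2$ has no local maximum in the window $|t-t_k|<1/(8m)$. So $f_2$ either decreases on the left half of the window or increases on the right half. On that half, $f_1$ and $f_2$ move in opposite directions, and (S.1) gives
$$
|(f_1-f_2)'(t)|\ge|f_1'(t)|\ge\tfrac34m^2|t-t_k|.
$$
Apply (S.3) to the part where $|t-t_k|\ge1/(16m)$. The window contributes at least $c/m$ to $\int_I|f_1-f_2|$. The windows are disjoint, so summing proves (a).

**Part (b).** Put $S^*=\max_I|\Delta|$, so that $D\le S^*\le3h$. If $S^*\ge21/m$, part (a) applies, and it suffices because $Dw_I\le C$.

Otherwise put $T=\min(S^*,1/(4m))$. Then $T\ge D$, $T\ge S^*/84$, and $|\Delta|$ takes the value $T$ on $I$. By (S.2), $|\Delta'|\le CT/h$ on $I$. There is therefore an interval $J\subset I$ of length $ch$ on which
$$
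T/2\le|\Delta|\le2T\le1/(2m).
$$
Let $h'=\min(h,1/m)$. By (S.1) and $S^*\le3h$,
$$
w_I\le Cm^2\big(\rho(\gamma_1(x))+h'\big)\quad\text{for every }x\in I. \tag{S.4}
$$

The points where $\gamma_1$ or $\gamma_2$ meets a node cut $J$ into at most $4mh+3$ pieces. Pieces of length at least $ch'$ therefore cover at least half of $J$. On such a piece $P$ there are two possibilities.

*Case 1: the warps lie in the same lap.* Since $\rho$ is concave on a lap, (S.1) gives $|f_1-f_2|\ge\frac32m^2|\Delta|\,\rho(\gamma_1)$. On the middle third of $P$ we have $\rho(\gamma_1)\ge|P|/6\ge ch'$. There, (S.4) gives $|f_1-f_2|\ge cTw_I$.

*Case 2: the warps lie in adjacent laps.* Then $f_1$ and $f_2$ move in opposite directions, and $\rho(\gamma_1)+\rho(\gamma_2)=|\Delta|$. Hence $|(f_1-f_2)'|\ge cm^2T$. Also $\rho(\gamma_1)\le2T\le Ch'$, so $w_I\le Cm^2h'$ by (S.4).

In both cases, using (S.3) in the second, $\int_P|f_1-f_2|\ge c|P|Tw_I$. Sum over $P$ and use $T\ge D$. ∎

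### S.3 Proof of Theorem 1

Put $w(h)=m\min(1,mh)$, and let $h$ solve
$$
nh^{2s+1}w(h)^2=\log m .
$$
Then $\delta=h^s$, $h\le n^{-1/(2s+3)}$ and $h\le m^{-c}$.

**Lower bound.** Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Select at least $\max\{1,c\min(m,1/h)\}$ nodes in $[1/4,3/4]$ that are more than $2h$ apart. For each selected node define
$$
\gamma_{k,\pm}(x)=x\pm ah^s\psi((x-b_k)/h).
$$
For a small constant $a$, these warps lie in $\Gamma^s$. Their number $N$ satisfies $N\ge2$ and $\log N\ge c\log m$. Together with the identity, they have images under $\Phi$ that are pairwise at least $ah^s/2$ apart. By (S.1), the Kullback–Leibler divergence of each from the identity model is at most $Ca^2nh^{2s+1}w(h)^2=Ca^2\log m$.

By Theorem 2.5 of Tsybakov (2009), if $N\ge2$ alternatives each have divergence at most $(\log N)/10$ from a base model, and all $N+1$ targets are pairwise $2t$ apart, then the minimax risk is at least $ct$. Taking $a$ small gives $\mathcal R\ge c\delta$.

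**Upper bound, first step.** Let $h_1$ solve $nh_1^{2s+1}w(h_1)^2=\log n$. If $mh_1\le1$, then $mh_1^s\le h_1^{s-1}$. Otherwise,
$$
mh_1^s=(m^{1/s}\log n/n)^{s/(2s+1)}.
$$
So $mh_1^s$ is as small as we wish when $n$ is large and $m\le c(n/\log n)^s$ with $c$ small.

In particular, $nh_1\ge(mh_1^s)^{-2}\log n$. Lemma 1 therefore applies with length $h_1$, $\varepsilon=h_1^s$ and $H\le C\log n$. By (S.1), $w_I\ge cw(h_1)$. On the event of that lemma we obtain
$$
\frac1{h_1}\int_I|f_{\hat\gamma}-f_\gamma|\le Ch_1^sw_I\quad\text{for every $I$ in the cover}.
$$
Fix a large constant $B$, and then take $c$ small and $n$ large enough that $Bh_1^s\le\min(h_1,1/(4m))$. By Lemma 2(b), $|\hat\gamma-\gamma|$ never takes the value $Bh_1^s$. This function is continuous and vanishes at 0, so
$$
\|\hat\gamma-\gamma\|_\infty<Bh_1^s. \tag{S.5}
$$
The exceptional probability is negligible because $\delta\ge cn^{-s}$. If $m\ge n^{1/(2s+3)}$, then $h_1\le Ch$, and (2) finishes the proof.

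**Upper bound, second step.** Suppose $m<n^{1/(2s+3)}$. Then $mh\to0$ uniformly and $nm^4h^{2s+3}=\log m$. Apply the first step to half the sample, obtaining $\tilde\gamma$. Condition on that half and assume (S.5). Then $\Delta=\gamma-\tilde\gamma$ satisfies
$$
\|\Delta\|_\infty\le\delta_1:=Ch^s\log n,\qquad\|\Delta'\|_\infty\le C\delta_1/h,\qquad\delta_1^2/h\le Ch^s .
$$

Let $K$ be a bounded kernel supported in $[1,2]$ with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le r$. Put $z_k=\tilde\gamma^{-1}(b_k)$. Let $\hat\Delta_k$ be the average, over the second half of the sample, of
$$
\frac{K((X_i-z_k)/h)}{h\,g'(\tilde\gamma(X_i))}\,\big(Y_i-f_{\tilde\gamma}(X_i)\big).
$$
The support $[z_k+h,z_k+2h]$ lies in $[0,1]$, and $|g'\circ\tilde\gamma|\ge\frac32m^2h$ on it. Taylor expansion of $g$ and then of $\Delta$ gives
$$
\mathbb E\hat\Delta_k=\Delta(z_k)+O(h^s+\delta_1^2/h).
$$
Each summand has $q$th absolute moment at most $hq!\,(C/(m^2h^2))^q$. Bernstein's inequality and a union bound therefore give
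$$
\mathbb E\max_k|\hat\Delta_k-\mathbb E\hat\Delta_k|\le C\sqrt{\frac{\log m}{nm^4h^3}}+\frac{C\log m}{nm^2h^2}\le Ch^s .
$$

The true point $x_k=\gamma^{-1}(b_k)$ satisfies $\tilde\gamma(x_k)=b_k-\Delta(x_k)$. Since $|x_k-z_k|\le2\delta_1$, we also have $|\Delta(x_k)-\Delta(z_k)|\le C\delta_1^2/h$. Hence $\hat x_k=\tilde\gamma^{-1}(b_k-\hat\Delta_k)$, with the argument clipped to $[0,1]$, has risk at most $Ch^s$.

**The final assertion.** If $mh\le1$, then $m\delta\le h^{s-1}\to0$. Otherwise $m\delta=(m^{1/s}\log m/n)^{s/(2s+1)}$, and this expression is always a lower bound for $m\delta$. It tends to zero exactly when $m=o((n/\log n)^s)$. ∎

### S.4 Proof of Proposition 1

**Step 1: reduction to an oscillatory integral.** We have $|\partial_up_u(y)|/\bar p(y)\le Ce^{C|y|}$, and the right side lies in $L^2(\bar p)$. Expand
$$
p_u/\bar p-1=\sum_{a\ne0}q_a\,e^{\mathrm i\pi au}.
$$
Parseval's identity gives $\sum a^2\|q_a\|^2_{L^2(\bar p)}<\infty$, so $\sum\|q_a\|_{L^2(\bar p)}<\infty$. It follows that
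$$
\mathcal K(u,v):=\int\frac{p_up_v}{\bar p}-1=\sum_{a,b\ne0}c_{ab}\,e^{\mathrm i\pi(au+bv)},\qquad\Sigma:=\sum|c_{ab}|<\infty .
$$
Let $\widetilde W$ be an independent copy of $W$. The chi-square divergence between the two laws in the proposition satisfies
$$
1+\chi^2=\mathbb E(1+T)^n\le\mathbb Ee^{nT},\qquad T=\int_0^1\mathcal K(\varphi+\omega W,\varphi+\omega\widetilde W).
$$
Apply Jensen's inequality with weights $|c_{ab}|/\Sigma$, and condition on $\widetilde W$. Since total variation is at most $\sqrt{\chi^2}$, it suffices to prove
$$
\mathbb E\exp\Big(n\Sigma\operatorname{Re}\int_0^1z(x)e^{\mathrm i\pi a\omega W(x)}dx\Big)\le1+\eta^2 \tag{S.6}
$$
for every integer $a\ne0$ and every deterministic measurable $z$ with $|z|\le1$.

**Step 2: construction of $W$.** Put $\alpha=(s+2)/2$, which lies strictly between $s$ and 2. Let $\psi_0$ be smooth, equal to 1 on $[0,1]$ and supported in $[-1,2]$. Put $\psi_1(t)=t\psi_0(t)$. For $N=2^J$, define
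$$
\omega W(x)=\sum_{k=1}^{N-2}\zeta_k\psi_0(Nx-k)+\sum_{j=0}^{J-2}2^{j\alpha}\sum_{l=1}^{N2^{-j}-2}\xi_{jl}\,\psi_1(2^{-j}Nx-l),
$$
where all $\zeta_k$ and $\xi_{jl}$ are independent and uniform on $[-1,1]$. This function is supported in $[0,1]$. The supports at each level have bounded overlap, so
$$
\omega[W]_s\le CN^s\sum_{j=0}^J2^{j(\alpha-s)}\le C_1N^{\max(s,\alpha)}.
$$
Take $N$ to be the largest power of two with $C_1N^{\max(s,\alpha)}\le\eta\omega$. For $C_\eta$ large, $N\ge4$.

**Step 3: random phases.** Put $\tau=n\Sigma/N$. We check at the end that $\tau$ is small. For $0\le k<N$, let
$$
S_k=N\int_{k/N}^{(k+1)/N}z(x)e^{\mathrm i\pi a\omega W(x)}dx,
$$
so $|S_k|\le1$. The exponent in (S.6) is $\tau\operatorname{Re}\sum_kS_k$. The two end cells cost a factor of at most $e^{2\tau}$. Separate the remaining cells by parity, using the Cauchy–Schwarz inequality.

For one parity class, condition on all variables except its $\zeta_k$. The function $\psi_0(Nx-k)$ equals 1 on cell $k$ and vanishes on the other cells of that class. Thus the $S_k$ in the class have fixed moduli and independent uniform arguments. For a uniform angle $\theta$, $\mathbb Ee^{t\cos\theta}\le e^{t^2/4}$. When $\tau\le1$, the left side of (S.6) is therefore at most
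$$
e^{2\tau}\,\mathbb E\exp\Big(\tau^2\sum_{k=1}^{N-2}|S_k|^2\Big)\le e^{2\tau}\,\mathbb E\prod_{k=1}^{N-2}\big(1+2\tau^2|S_k|^2\big). \tag{S.7}
$$

**Step 4: random slopes.** Let $1\le k_1<\dots<k_q\le N-2$. Put $k_0=-1$ and $\nu_i=\min(k_i-k_{i-1},N-k_i)$. We claim that
$$
\mathbb E\prod_{i=1}^q|S_{k_i}|^2\le\prod_{i=1}^q(4/\nu_i)^{\alpha-1}. \tag{S.8}
$$
By induction it is enough to remove the last factor. If $\nu_q=1$, use $|S_{k_q}|\le1$.

Otherwise choose $j\ge0$ with $2^{j+1}\le\nu_q<2^{j+2}$, and put $l=\lfloor2^{-j}k_q\rfloor$. In the variable $Nx$, the function $\psi_1(2^{-j}Nx-l)$ is supported in
$$
[k_q+1-2^{j+1},\ k_q+2^{j+1}]\subset[k_{q-1}+1,\ N].
$$
It therefore occurs in $W$, and $\xi_{jl}$ does not affect $S_{k_1},\dots,S_{k_{q-1}}$. On cell $k_q$ this function is affine. Given all other variables,
$$
|S_{k_q}|=\Big|\int_0^1\tilde z(t)\exp\big(\mathrm i\pi a2^{j(\alpha-1)}\xi_{jl}\,t\big)dt\Big|
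$$
for a fixed $\tilde z$ with $|\tilde z|\le1$. By Plancherel's identity, its mean square over $\xi_{jl}$ is at most $2^{-j(\alpha-1)}\le(4/\nu_q)^{\alpha-1}$. This proves (S.8).

**Step 5: summation.** Expand the product in (S.7), apply (S.8), and sum over $k_q,k_{q-1},\dots,k_1$ in turn. Each sum is at most
$$
\mathcal V=2\cdot4^{\alpha-1}\sum_{\nu=1}^N\nu^{1-\alpha}\le CN^{\max(2-\alpha,0)}.
$$
Hence (S.7) is at most $e^{2\tau}\sum_{q\ge0}(2\tau^2\mathcal V)^q$. By the choice of $N$,
$$
\tau^2\le\tau^2\mathcal V\le Cn^2N^{-\min(2,\alpha)}\le
\begin{cases}Cn^2(\eta\omega)^{-2/s},&s>2,\\ Cn^2(\eta\omega)^{-1},&s<2.\end{cases}
$$
Both bounds are as small as we wish when $C_\eta$ is large. This proves (S.6). ∎

### S.5 Proof of Theorem 2

**Part (i).** By Theorem 1 we may assume $m\ge c_1(n/\log n)^s$, with $c_1$ the constant of that theorem. Apply Lemma 1 with $h=B\log n/n$ and $\varepsilon=a/m$. Then $\varepsilon w_I\le6Aa$ and, for large $n$,
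$$
\frac H{nh}\le\frac{s+2}B+\frac{(m/a)^{1/s}}n .
$$
Choose $a$ small, $B$ large, and then the constant in $m\le cn^s$ small. The bound in Lemma 1 is then below the constant in Lemma 2(a). With probability at least $1-n^{-2s}$, every interval of the cover therefore satisfies
$$
\operatorname{osc}_I(\hat\gamma-\gamma)<\max(h^s,20/m)\le Ch^s.
$$
By (S.2), $\|\hat\gamma'-\gamma'\|_\infty\le Ch^{s-1}$. Integrate from 0 and use (2).

**Part (ii).** We may assume $\eta$ is small and $m\ge2/\eta$. Choose $\gamma_1,\gamma_2\in\Gamma^s$ with $\|\gamma_1^{-1}-\gamma_2^{-1}\|_\infty\ge2\mathcal R_0-\eta$. This difference is 2-Lipschitz, so $\|\Phi(\gamma_1)-\Phi(\gamma_2)\|_\infty\ge2\mathcal R_0-2\eta$.

Take $W$ from Proposition 1 with $\omega=m$ and tolerance $\eta\min(L,1/2)$. For $j=1,2$, the random warp
$$
(1-\eta)\gamma_j+\eta\,\mathrm{id}+W
$$
lies in $\Gamma^s$ and is within $2\eta$ of $\gamma_j$. The two resulting laws of the data are within total variation $2\eta$ of each other. The triangle inequality and (2) give
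$$
\mathcal R\ge(\mathcal R_0-\eta)(1-2\eta)-4\eta .
$$
Rescaling $\eta$ proves the claim. For $s=2$, use Proposition 1 with exponent $s'$, noting that $[W]_2\le\|W''\|_\infty\le[W]_{s'}$. ∎

### S.6 Proof of Theorem 3(i)

Fix a small constant $\eta$, and take $C_\eta\ge4/\eta$ from Proposition 1. Let $\ell=1/(2K)$, with $K$ an integer, be the largest such number not exceeding $c_1\min(1,m/n^2)^{1/(2-s)}$. Put $n'=\lceil20n\ell\rceil$. If $c_1$ is small and the constant in $m\ge Cn^s$ is then taken large, we have
$$
n\ell\ge1,\qquad\omega:=m\ell^s\ge C_\eta(n')^2.
$$

Let $W_1,\dots,W_{2K}$ be independent copies of the function in Proposition 1 for $(n',\omega)$. Let $\kappa$ be the largest multiple of $2/m$ not exceeding $\eta\ell^s$, so $\kappa\ge\eta\ell^s/2$. Let $e_1,\dots,e_K$ be independent random signs, and set $e_{K+i}=-e_i$. Fix a smooth $\Theta$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define a prior by
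$$
\gamma(x)=x+\sum_{i=1}^{2K}\big(\kappa e_i\Theta+\ell^sW_i\big)(x/\ell-i+1).
$$
This warp fixes 0 and 1. The derivatives of the summands are supported in different cells $[(i-1)\ell,i\ell]$. Hence $[\gamma]_s$ and $\|\gamma'-1\|_\infty$ are at most $C\eta$, and $\gamma\in\Gamma^s$.

Each completed step changes $m\gamma$ by an even integer. The regression function on cell $i$ therefore depends only on $(e_i,W_i)$. It follows that $e_1,\dots,e_K$ are independent given the data, and that the posterior mean $\mu_i$ of $e_i$ depends only on cells $i$ and $K+i$.

The quantity $\mathbb E|\mu_i|$ is the total variation distance between the laws of the data in these two cells under $e_i=1$ and $e_i=-1$. By Markov's inequality, both cells hold at most $n'$ points with probability at least $0.9$. Conditioning on the counts and applying Proposition 1 in each cell gives $\mathbb E|\mu_i|\le0.1+4\eta\le1/2$.

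Put $S=\sum_{i\le K}e_i$, and let $(e_i')$ be a conditionally independent draw from the posterior. Then $\mathbb E(e_i-e_i')^2=2(1-\mathbb E\mu_i^2)\ge1$. Given the data, the differences $e_i-e_i'$ are independent and symmetric. For any estimator $\hat S$, Khinchin's inequality gives
$$
\mathbb E|\hat S-S|\ge\frac12\mathbb E\Big|\sum_{i\le K}(e_i-e_i')\Big|\ge c\,\mathbb E\Big(\sum_{i\le K}(e_i-e_i')^2\Big)^{1/2}\ge c_0\sqrt K .
$$
The last step uses $\sum(e_i-e_i')^2\le4K$, and $c_0$ is an absolute constant.

Finally, $\gamma(1/2)=1/2+\kappa S$. Let $b_k$ be a node nearest to $1/2$, and put $x_k=\gamma^{-1}(b_k)$. Then $|x_k-1/2|\le2\kappa(|S|+1)$, so
$$
|b_k-x_k-\kappa S|\le\|\gamma'-1\|_\infty\,|x_k-1/2|\le C\eta\kappa(|S|+1).
$$
Since $\mathbb E|S|\le\sqrt K$, every estimator of $x_k$ has Bayes risk at least $(c_0-C\eta)\kappa\sqrt K$. For small $\eta$, this is at least $c\ell^{s-1/2}\ge c\delta^*$. ∎

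### S.7 Proofs of Theorem 3(ii) and (iii)

For an interval $I$ of length $\ell$, let $I^+$ be the interval of length $2\ell$ with the same left endpoint, and assume $I^+\subset[0,1]$. For $0<d\le\ell$ and a weight $Q$ with $|Q|\le C$, define
$$
U_I=\frac1{n(n-1)\ell d}\sum_{i\ne j}Y_iY_j\,Q(X_j-X_i)\,\mathbf 1\{X_i\in I,\ 0<X_j-X_i<d\}.
$$
Sum these statistics over $q$ adjacent intervals, allowing different weights. The result is a U-statistic whose kernel has second moment at most $Cq/(\ell d)$ and whose one-variable projections have second moments at most $Cq/\ell$. Hoeffding's variance formula gives
$$
\operatorname{Var}\Big(\sum U_I\Big)\le Cq\Big(\frac1{n\ell}+\frac1{n^2\ell d}\Big). \tag{S.9}
$$

**Lemma S.1.** *Under Assumption 2, there are a function $\Psi$ with $\Psi'\le-c$ on $[1/2,2]$ and a bounded function $V$ with the following properties. Suppose $v\in[1/2,2]$ and $|\gamma'-v|\le\varepsilon$ on $I^+$.*

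*(a) If $d=1/(2m)$ and $Q=1$, then $\mathbb EU_I=\Psi(v)+O(\varepsilon+1/(m\ell))$.*

*(b) If $d=1/(4m\varepsilon)$ and $Q(t)=V(mvt)$, then*
$$
v+8\varepsilon\,\mathbb EU_I=\bar v_I+O(\varepsilon^2),\qquad\bar v_I=\frac2{\ell d^2}\int_I\int_0^d\big(\gamma(x+t)-\gamma(x)\big)\,dt\,dx .
$$

*Proof.* Four integrations by parts give $G(u)=\sum_{a\text{ odd}}G_ae^{\mathrm i\pi au}$, with $G_a=48/(\pi a)^4$. Put
$$
R(t)=\frac12\int_0^2G(u)G(u+t)\,du=\sum_{a\text{ odd}}G_a^2e^{\mathrm i\pi at}.
$$
On $(0,1)$ we have $|\sin\pi at|\le|a|\sin\pi t$. Since $\sum_{a\ge3}a^{-6}<1$, it follows that $R'<0$ there.

Cut $I$ into blocks of length $2/(mv)$ and one shorter remainder. On each block, $m\gamma(x)$ and $m\gamma(x+t)$ are within $O(\varepsilon)$ of affine functions of $x$ with slope $mv$. As $G$ and $R$ are Lipschitz,
$$
\mathbb EU_I=\frac1{\ell d}\int_I\int_0^dQ(t)\,R\big(mvt+\theta(x,t)\big)\,dt\,dx+O\Big(\varepsilon+\frac1{m\ell}\Big), \tag{S.10}
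$$
where $\theta(x,t)=m(\gamma(x+t)-\gamma(x)-vt)$.

In case (a), $|\theta|\le\varepsilon/2$. The claim follows with $\Psi(v)=2\int_0^{1/2}R(vu)\,du$.

For (b), choose a smooth $F$ with $F(t+1)=-F(t)$ and $F(t)=t$ on $[-1/4,1/4]$. Its Fourier coefficients $F_a$ vanish for even $a$ and decay faster than any power. Hence $V(u)=\sum_{a\text{ odd}}F_aG_a^{-2}e^{-\mathrm i\pi au}$ is real and bounded, and
$$
\frac12\int_0^2V(u)R(u+\theta)\,du=F(\theta).
$$
Now $|\theta(x,t)|\le m\varepsilon d=1/4$. Cut $[0,d]$ into blocks of length $2/(mv)$. On each block $\theta$ varies by $O(\varepsilon)$, and the remainder is a fraction $O(1/(md))=O(\varepsilon)$ of $[0,d]$. Also $1/(m\ell)\le4\varepsilon$. Thus (S.10) becomes
$$
\mathbb EU_I=\frac1{\ell d}\int_I\int_0^d\theta(x,t)\,dt\,dx+O(\varepsilon).
$$
Multiplying by $8\varepsilon=2/(md)$ proves (b). ∎

In both remaining proofs it suffices to estimate $\gamma$ uniformly. We can then pass to a nearly closest member of $\Gamma^s$ and use (2).

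**Proof of (ii).** Necessity follows from (i). For sufficiency, Theorem 1 covers $m\le n$, so assume $n<m=o(n^2)$.

Partition $[0,1]$ into cells of a fixed length $\ell$. On each cell but the last, compute $U_I$ as in Lemma S.1(a), clip it to $\Psi([1/2,2])$, and apply $\Psi^{-1}$. Use the lemma with $v$ equal to $\gamma'$ at the left endpoint. Together with (S.9), it shows that this number estimates $\gamma'$ uniformly on $I^+$ with root mean square error at most
$$
C\Big(\ell^{s-1}+\frac1{m\ell}+\frac1{\sqrt{n\ell}}+\sqrt{\frac m{n^2\ell}}\Big). \tag{S.11}
$$
Integrating these slopes from 0 gives $\limsup\mathcal R\le C\ell^{s-1}$. Now let $\ell\to0$. ∎

**Proof of (iii).** Split the data into subsamples of size $n_1=\lfloor n/\log^3n\rfloor$. Put $\ell_j=2^{-j}$ and $\varepsilon_j=B\ell_j^{s-1}$. The cells of stage $j$ are the dyadic intervals of length $\ell_j$, except the rightmost. Call slopes $v_I\in[1/2,2]$ *valid at stage $j$* if $|\gamma'-v_I|\le\varepsilon_j$ on $I^+$ for every such cell.

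We choose large constants $B,j_0,\Lambda$ in that order. Let $J$ be the largest integer with $\ell_J\ge\Lambda(m/n_1^2)^{1/(2-s)}$. If $J<j_0$, the claimed bound exceeds 1, so assume $J\ge j_0$. Since $m\ge n_1^s$, every $j\le J$ satisfies
$$
n_1\ell_j\ge\Lambda,\qquad m\ell_j^s\ge1,\qquad\frac{m\varepsilon_j}{n_1^2\ell_j}\le B\Lambda^{s-2}. \tag{S.12}
$$
In particular, $d_j=1/(4m\varepsilon_j)\le\ell_j$.

*Starting.* At stage $j_0$, the bound (S.11) for one subsample is at most $C\ell_{j_0}^{s-1}$ once $\Lambda$ is large. For large $B$, each slope is therefore accurate to $\varepsilon_{j_0}$ with probability at least $3/4$. Medians over $C\log n$ subsamples give valid slopes with probability at least $1-n^{-3}$.

*Refining.* Given valid slopes at stage $j$, compute $\hat v_I=v_I+8\varepsilon_jU_I$ on a fresh subsample, as in Lemma S.1(b). Its bias for $\bar v_I$ is at most $C\varepsilon_j^2\le\varepsilon_j/8$, since $j_0$ is large. By (S.9) and (S.12), its variance is at most $C\varepsilon_j^2(\Lambda^{-1}+B\Lambda^{s-2})$.

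For large $\Lambda$, medians over $C\log n$ fresh subsamples are therefore within $\varepsilon_j/4$ of $\bar v_I$ on all cells, with probability at least $1-n^{-3}$. The number $\bar v_I$ is a weighted average of $\gamma'$ over $I^+$, where $\gamma'$ varies by at most $L(2\ell_j)^{s-1}\le\varepsilon_j/4$. The clipped median thus approximates $\gamma'$ on $I^+$ to within $\varepsilon_j/2\le\varepsilon_{j+1}$.

Each enlarged cell of stage $j+1$ lies in an enlarged cell of stage $j$, so we obtain valid slopes at stage $j+1$. There are $O(\log n)$ stages. We therefore reach valid slopes at stage $J$ with probability at least $1-n^{-2}$, having used $O(\log^2n)$ subsamples.

*Summing.* Condition on valid slopes at stage $J$, and write $\ell,\varepsilon,d$ for the parameters of that stage. Compute $\hat v_I$ on one more subsample, without medians or clipping. Let $I_1,I_2,\dots$ be the cells in order. The targets $\bar v_I$ telescope:
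$$
\ell\sum_{i\le q}\bar v_{I_i}=\frac2{d^2}\int_0^d\int_0^t\big(\gamma(q\ell+u)-\gamma(u)\big)\,du\,dt=\gamma(q\ell)+\frac d3(v_{I_q}-v_{I_1})+O(\varepsilon d).
$$
Estimate $\gamma(q\ell)$ by $\ell\sum_{i\le q}\hat v_{I_i}-\frac d3(v_{I_q}-v_{I_1})$. Use the known values at 0 and 1, and interpolate linearly. Bias and interpolation error together are at most $C(\varepsilon^2+\varepsilon\ell)$.

By (S.9) and (S.12), a sum of $q$ adjacent $U_I$ has variance at most $Cq$. For each dyadic block length, the largest centred block sum thus has second moment at most $C/\ell$. Every partial sum uses at most one block of each length, so
$$
\mathbb E\max_q\Big|\sum_{i\le q}(U_{I_i}-\mathbb EU_{I_i})\Big|\le C\ell^{-1/2}\log n.
$$
Combining these bounds, with $\varepsilon=B\ell^{s-1}$, gives
$$
\mathcal R\le C\big(\ell^{s-1/2}\log n+\ell^{2s-2}+n^{-2}\big).
$$
For $s\ge3/2$ the first term dominates. Since $\ell\le2\Lambda(m/n_1^2)^{1/(2-s)}$, it is at most $(\log n)^C\delta^*$. ∎
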